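\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bnu}{\overline{\nu}}
\newcommand{\fl}{\underline{\omega}}
\allowdisplaybreaks

\begin{document}

\title[Optimality of a constant intensity of bankruptcy]{Optimality of a constant intensity of bankruptcy in a spectrally negative L\'evy model with a log-convex jump density}
\author{Claude}
\date{Autonomous unpublished manuscript}


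\keywords{Optimal dividends, spectrally negative L\'evy processes, Omega models, Parisian ruin, design of bankruptcy rules, scale functions.}

\begin{abstract}
We compare bankruptcy rules in de Finetti's problem for a spectrally negative L\'evy process, taking the optimal response of the shareholders into account. A rule is called escalating if its intensity acts only below zero and is non-decreasing in the deficit and in the time spent under each level during the current negative excursion. Omega models and Parisian ruin with a fixed or an Erlang delay are examples. Suppose that the L\'evy density is log-convex, and consider all escalating rules with a given positive optimal barrier. We prove that, for an initial capital at or above this barrier, the value of the dividends is largest for a constant intensity and smallest for classical ruin at a lowered level. Among the Omega models with this barrier, the constant intensity is also the unique maximiser of the expected discounted lifetime. Within the class of log-convex tails, a log-convex density is necessary for the comparison of values to hold for all drifts and discount rates.
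\end{abstract}

\maketitle

\section{Introduction}

In de Finetti's problem, a company chooses its dividends so as to maximise their expected present value up to bankruptcy. When the surplus is a spectrally negative L\'evy process (SNLP) and bankruptcy is the first passage below zero, barrier strategies were analysed by Avram, Palmowski \& Pistorius \cite{APP}. They were then shown to be optimal for a completely monotone L\'evy density \cite{L08}, for a log-convex density \cite{KRS} and for a log-convex tail \cite{LR}.

Many gentler definitions of bankruptcy are now in use. Under Parisian ruin, a negative excursion is tolerated for some time. This delay may be fixed \cite{CP}, exponential \cite{R19} or Erlang \cite{LRZ}, and it may be combined with a lower level at which bankruptcy is immediate \cite{CR}. In an Omega model \cite{AGS,LiP}, bankruptcy arrives at a rate $\omega(x)$ that grows as the surplus $x<0$ falls. Mata \& Renaud \cite{MR} proved that a log-convex tail still makes a barrier optimal in an Omega model, and showed numerically how this barrier moves with $\omega$. Related control problems with an Omega clock are treated in \cite{BER,XLXP}.

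In these works the rule is given. But the rule determines the barrier, which is the amount of capital that the company chooses to hold, and many different rules lead to the same barrier. We ask which of them does so at the least cost. The closest work that we know is by Avanzi, Wong \& Zhu \cite{AWZ}, who compare three designs numerically, for a diffusion, in terms of shareholder value and survival time. Closure rules with Poisson audits are studied in \cite{BPSZ} as a way to deter banks from taking risk. Here we optimise over all non-increasing rate functions, and over a class of path-dependent rules that contains all the Parisian rules above.

\subsection{Stochastic model}

Let $X=\{X_t,t\geq0\}$ be a SNLP whose paths are not monotone, with its usual augmented filtration $\{\mathcal F_t,t\geq0\}$. Its law given $X_0=x$ is $\p_x$, and its Laplace exponent is
\[
\psi(\theta)=\gamma\theta+\tfrac12\sigma^2\theta^2+\int_0^\infty\left(\ee^{-\theta z}-1+\theta z\ind_{(0,1]}(z)\right)\nu(\diff z).
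\]
For $p\geq0$, let $\Phi(p)$ be the largest root of $\psi=p$. The scale function $W_p$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$ and has Laplace transform $1/(\psi-p)$ on $(\Phi(p),\infty)$. We fix a discount rate $q>0$ and write $W=W_q$ and $\Phi_q=\Phi(q)$. Two conditions on the jumps will be used:
\begin{itemize}
\item[(T)] the tail $\bnu(x)=\nu(x,\infty)$ is log-convex on $(0,\infty)$;
\item[(D)] $\nu$ has a density $\pi$ that is log-convex on $(0,\infty)$.
\end{itemize}
Both allow $\nu=0$, and (D) implies (T). Condition (D) holds for all completely monotone densities, hence for hyperexponential, Lomax and (tempered) stable jumps. \emph{We assume} (T) \emph{throughout.}

\subsection{Optimisation problem}

A dividend strategy is an adapted, non-decreasing and right-continuous process $L$ with $L_{0-}=0$. It is admissible if the controlled surplus $U=X-L$ satisfies $\int_{[0,\infty)}\ind_{\{U_t<0\}}\diff L_t=0$. A bankruptcy rule $\omega$ assigns to the path of $U$ a cumulative intensity $A_t(U)$; in an Omega model, $A_t(U)=\int_0^t\omega(U_s)\ind_{\{U_s<0\}}\diff s$. Bankruptcy occurs at time
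\[
\zeta=\inf\{t\geq0\colon A_t(U)>\mathbf e_1\},
\]
where $\mathbf e_1$ is a unit exponential variable independent of $X$. The shareholders obtain
\[
v_\omega(x)=\sup_L\e_x\left[\int_{[0,\zeta]}\ee^{-qt}\diff L_t\right],
\]
where the supremum is over admissible strategies.

We allow all \emph{escalating} rules (Definition~\ref{def:rule}). Roughly speaking, these never treat a deeper or longer spell below zero more leniently than a shallower or shorter one. For each of them, a barrier at some level $b^*_\omega$ is optimal. A regulator wants the company to hold a given buffer $b>0$, and therefore chooses among the rules with $b^*_\omega=b$. The criteria are the value $v_\omega$ and the expected discounted time that the company spends at each level before bankruptcy. The company starts with capital $x\geq b$.

\subsection{Contributions and organisation of the paper}

Theorem~\ref{thm:main} answers the question under (D). Among escalating rules with optimal barrier $b$, exponential Parisian ruin at an explicit rate $\phi_b$ gives the largest value and the most discounted time at every solvent level. Classical ruin at a suitably lowered level gives the smallest of both. In addition, any non-constant Omega model with a positive barrier can be replaced by a constant rate with the same barrier, at least the same value, and a strictly longer expected discounted lifetime. So the exponential delay, which is usually adopted for its tractability, solves a design problem.

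The reason is the likelihood-ratio principle of moral hazard \cite{Hol}. Under (D), extra capital does relatively more to prevent small deficits than large ones. Severity towards large deficits therefore destroys value while giving little incentive to hold capital.

Theorem~\ref{thm:converse} shows that (D) is the exact condition for this: if (T) holds and (D) fails, then the order of the two extreme rules is reversed for some drift, discount rate and buffer. Proposition~\ref{prop:gain} shows that, under (D), with positive mean and heavy tails, the discounted bankruptcy probabilities of the two extreme rules are of different orders as $q\downarrow0$.

The main tool is Theorem~\ref{thm:envelope}. Under (D), the scale function of any escalating rule is squeezed, at each positive level, between a tangent Parisian scale function and a tangent classical one. Path dependence is handled by the Loomis--Whitney inequality.

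Section~\ref{sec:scale} defines the rules and proves Theorem~\ref{thm:envelope}. Section~\ref{sec:opt} states the solution of the design problem, and Section~\ref{sec:proofs} proves it. Section~\ref{sec:gain} measures the effect of the choice of rule. Two proofs that adapt known arguments are in the appendices.

\section{Scale functions}\label{sec:scale}

Set $\tau_c^+=\inf\{t\geq0\colon X_t\geq c\}$ and $\tau_c^-=\inf\{t\geq0\colon X_t<c\}$. Discounted quantities are zero at time $\infty$. We use the following facts. The log-convexity in (S1) is Theorem~1.2 of \cite{LR}; for the rest, see \cite{KKR,Kyp}.
\begin{itemize}
\item[(S1)] For every $p\geq0$, $W_p$ has a positive log-convex derivative on $(0,\infty)$. It is $C^2$ there if $\sigma>0$.
\item[(S2)] $W(0)>0$ if $X$ has bounded variation (BV), and $W(0)=0$ otherwise (UBV). In all cases, $x/W(x)\to\sigma^2/2$ as $x\downarrow0$.
\item[(S3)] $\ee^{-\Phi_qx}W(x)$ is the $0$-scale function of a SNLP with L\'evy measure $\ee^{-\Phi_qz}\nu(\diff z)$. It increases strictly on $[0,\infty)$ to $1/\psi'(\Phi_q)$.
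\item[(S4)] For $x_0\leq x<c$, we have $\e_x[\ee^{-q\tau_c^+};\tau_c^+<\tau_{x_0}^-]=W(x-x_0)/W(c-x_0)$. The $q$-resolvent of $X$ killed at $\tau_c^+\wedge\tau_{x_0}^-$ has density
\[
\frac{W(x-x_0)}{W(c-x_0)}W(c-y)-W(x-y),\quad y\in(x_0,c).
\]
For $x_0=-\infty$, the ratio is replaced by $\ee^{\Phi_q(x-c)}$.
\end{itemize}

The log-convex function $\ee^{-\Phi_qx}W'(x)$ is non-increasing, since otherwise it would grow exponentially, contrary to (S3). Its limit is $\Phi_q/\psi'(\Phi_q)$. Hence
\begin{equation}\label{eq:ratio}
W'/W\ \text{ decreases strictly on $(0,\infty)$, with limit }\Phi_q.
\end{equation}
Define
\[
w_a(x)=\ee^{-\Phi_qa}W(x+a)\quad(0\leq a<\infty),\qquad w_\infty(x)=\ee^{\Phi_qx}/\psi'(\Phi_q).
\]
For $x>0$, both $w_a(x)$ and $w_a'(x)$ are continuous in $a\in[0,\infty]$. For $\phi\in[0,\infty)$ and $\theta=\Phi(q+\phi)$, define
\begin{equation}\label{eq:Z}
Z_\phi(x)=\ee^{\theta x}\left(1-\phi\int_0^x\ee^{-\theta y}W(y)\diff y\right)=\phi\int_0^\infty\ee^{-\theta y}W(x+y)\diff y,
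\end{equation}
where the last expression requires $\phi>0$. Thus $Z_\phi(x)=\ee^{\theta x}$ for $x\leq0$. We put $Z_\infty=W$.

Let $h\colon\reals\to\reals$ be measurable and bounded on each half-line $(-\infty,c]$. We say that $h$ is \emph{harmonic above $0$} if $h(x)=\e_x[\ee^{-qT}h(X_T)]$ for all $0<x<c$ and all stopping times $T\leq\tau_c^+\wedge\tau_0^-$. Let $\cS$ be the set of non-decreasing functions $h\colon\reals\to[0,\infty)$ that are harmonic above $0$, right-continuous at $0$, and satisfy
\begin{equation}\label{eq:mixture}
h(x)=\int_{[0,\infty]}w_a(x)\,m(\diff a),\quad x>0,
\end{equation}
for some finite measure $m\neq0$. By (S4), $\cS$ contains every $w_a$ and every $Z_\phi$. The generator of $X$ is
\[
\Gamma h(x)=\gamma h'(x)+\tfrac12\sigma^2h''(x)+\int_0^\infty\left(h(x-z)-h(x)+zh'(x)\ind_{(0,1]}(z)\right)\nu(\diff z),
\]
where the second term is omitted if $\sigma=0$.

\begin{lemma}\label{lem:S}
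Let $h\in\cS$. On $(0,\infty)$, the derivative $h'$ is positive, log-convex and tends to infinity, $h$ is $C^2$ if $\sigma>0$, and $(\Gamma-q)h=0$. Moreover, $\Phi_q\leq h'/h\leq W'/W$ there, and the second inequality is strict unless $h$ is proportional to $W$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
Since $0<w_a'\leq W'$, we may differentiate \eqref{eq:mixture}. Mixtures preserve log-convexity, and \eqref{eq:ratio} gives the bounds on $h'/h$; in particular $h'\to\infty$. If $\sigma>0$, then $h'$ is a mixture of differentiable convex functions, so it is $C^1$. In all cases $h'$ is locally Lipschitz and $\nu$ has no atoms. Therefore $\Gamma h$ is continuous on $(0,\infty)$, and $\Gamma$ commutes with mollification there. By Dynkin's formula, $\Gamma-q$ annihilates the mollifications of $h$, and hence $h$.
\end{proof}

\subsection{Escalating rules}

Let $u$ be a c\`adl\`ag path without upward jumps, with $u_{0-}=u_0$. If $u_t<0$, the current spell below zero began at time $\beta_t=\sup\{s\leq t\colon u_s\vee u_{s-}\geq0\}$, where $\sup\emptyset=0$. Its \emph{profile} is
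\[
F_t(y)=\int_{\beta_t}^t\ind_{\{u_s<y\}}\diff s,\quad y\leq0.
\]
In particular, $F_t(0)$ is the age of the spell. Let $\mathbb F$ be the set of non-decreasing left-continuous functions from $(-\infty,0]$ to $[0,\infty)$, with the pointwise order and the $\sigma$-algebra generated by evaluations.

\begin{definition}\label{def:rule}
An escalating rule is a measurable map $\omega\colon(-\infty,0)\times\mathbb F\to[0,\infty]$ such that:
\begin{enumerate}
\item $\omega(x,F)$ is non-increasing in $x$ and non-decreasing in $F$;
\item $\omega(x_n,F_n)\to\omega(x,F)$ whenever $x_n\downarrow x$ and $F_n\uparrow F$ pointwise.
\end{enumerate}
Its cumulative intensity is $A_t(u)=\int_0^t\omega(u_s,F_s)\ind_{\{u_s<0\}}\diff s$. The rule is level-dependent if it does not depend on $F$.
\end{definition}

The level-dependent rules are the Omega models, and include the right-continuous versions of the rate functions of \cite{MR}. Parisian ruin with fixed delay $r$ is $\infty\cdot\ind_{\{F(0)>r\}}$. An Erlang delay is obtained by evaluating its hazard rate at $F(0)$. Sums of escalating rules are escalating. Rules that remember earlier spells, such as cumulative Parisian ruin with a fixed allowance, are not covered.

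Two families have a special role. The \emph{flat rule} $\omega\equiv\phi\in[0,\infty]$, denoted simply by $\phi$, is exponential Parisian ruin. The \emph{floor at $-a$}, for $a\geq0$, is $\infty\cdot\ind_{\{x<-a\}}$, that is, classical ruin at level $-a$. The floor at $0$ is the flat rule $\infty$.

The process $A$ is left-continuous, so that $\{\zeta\geq t\}=\{A_t\leq\mathbf e_1\}$. We write $Y_t=\ee^{-qt-A_t}$. The definition gives two pathwise properties.
\begin{itemize}
\item[(A1)] If $u\leq\tilde u$, then $A_t(u)\geq A_t(\tilde u)$. Also, $A_t(u+\varepsilon)\uparrow A_t(u)$ as $\varepsilon\downarrow0$.
\item[(A2)] $A_{s+t}(u)\geq A_s(u)+A_t(u_{s+\cdot})$, with equality if $u_s\vee u_{s-}\geq0$.
\end{itemize}
For the limit in (A1), note that $s\mapsto u_s\vee u_{s-}$ is upper semicontinuous. Hence $\beta_t(u+\varepsilon)\downarrow\beta_t(u)$, and the profiles increase to $F_t(u)$.

\subsection{The scale function of a rule}

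Fix an escalating rule. In this subsection no dividends are paid. For $c\geq x\vee0$, set $G(x,c)=\e_x[Y_{\tau_c^+}]$. By (A2), $G(x,c')=G(x,c)G(c,c')$ for $c'\geq c$. By (S4), $G(x,c)\geq W(x)/W(c)$ for $c>0$. Thus
\[
\cH(x)=\cH^\omega(x)=G(x,c)/G(1,c),\quad c\geq x\vee1,
\]
does not depend on $c$, is positive on $(0,\infty)$, and satisfies $\cH(x)=G(x,c)\cH(c)$ for all $c\geq x\vee 0$. Constant factors in $\cH$ are irrelevant. The floor at $-a$ has scale function $w_a$, and the flat rule $\phi$ has scale function $Z_\phi$ \cite{AIZ,R19}. For an Omega model, $\cH$ is the Omega scale function of \cite{LiP,MR} for the intensity $q+\omega$.

By (A2) and the strong Markov property, every stopping time $T\leq\tau_c^+$ satisfies
\begin{equation}\label{eq:sub}
\cH(x)\leq\e_x[Y_T\cH(X_T)]\leq\e_x[\ee^{-qT}\cH(X_T)].
\end{equation}
The first inequality is an equality if $X_T\vee X_{T-}\geq0$ on $\{T<\infty\}$. In particular, $\cH$ is non-decreasing and harmonic above $0$.

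Below zero we have $\cH(-y)=\cH(0)g(y)$, where $g(y)=G(-y,0)$ is the discounted probability of recovering from a deficit $y>0$. The next lemma says that $g$ has an increasing failure rate average. Results of this type for shock models go back to \cite{EMP,Ross}.

\begin{lemma}\label{lem:ifra}
The function $\lambda(y)=-y^{-1}\log g(y)\in[0,\infty]$ is non-decreasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. Let $Q$ be the law under $\p_0$ of the path $(X_t)_{t<\tau_\delta^+}$, weighted by $\ee^{-q\tau_\delta^+}$. For $\xi=(\xi_1,\dots,\xi_n)$, run these $n$ pieces one after the other, with piece $j$ started from $-(n-j+1)\delta$. For $Q^{\otimes n}$-almost every $\xi$, the result is a single spell below zero: by quasi-left-continuity, no left limit reaches $0$ before the end. Let $\Lambda_n(\xi)$ be its cumulative intensity. The strong Markov property gives
\[
g(n\delta)=\int\ee^{-\Lambda_n}\diff Q^{\otimes n}.
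\]

Let $n\geq2$, and let $\xi^{(i)}$ be $\xi$ with piece $i$ deleted. In the path built from $\xi^{(i)}$, the pieces before $i$ are raised by $\delta$ and those after $i$ keep their level. So at each instant of a remaining piece, the level is no lower and the profile is no larger than in the original path. Hence the intensity is no larger. Each piece remains in $n-1$ of the $n$ shortened paths, which gives
\[
\sum_{i=1}^n\Lambda_{n-1}(\xi^{(i)})\leq(n-1)\Lambda_n(\xi).
\]
The Loomis--Whitney inequality for product measures \cite{Fin} states that, for measurable $f\geq0$,
\[
\int\prod_{i=1}^nf(\xi^{(i)})^{1/(n-1)}\,Q^{\otimes n}(\diff\xi)\leq\left(\int f\,\diff Q^{\otimes(n-1)}\right)^{n/(n-1)}.
\]
With $f=\ee^{-\Lambda_{n-1}}$, we get $g(n\delta)^{1/n}\leq g((n-1)\delta)^{1/(n-1)}$. Therefore $g(y')\leq g(y)^{y'/y}$ whenever $y'/y>1$ is rational. By (A2), $g$ is non-increasing, so the general case follows by approximating $y'$ from below.
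\end{proof}

Suppose that $g\equiv0$. Then $\cH$ vanishes on $(-\infty,0)$, and \eqref{eq:sub} with $T=\tau_c^+\wedge\tau_{-\varepsilon}^-$ gives $G(x,c)\leq W(x+\varepsilon)/W(c+\varepsilon)$ for $x\geq0$. So $\cH$ is proportional to $W$. Otherwise, $\lambda(0+)<\infty$. By (A1) we have $G(0,x)\geq g(x)$, and hence
\begin{equation}\label{eq:zero}
0<\cH(0)\leq\cH(x)\leq\cH(0)\ee^{x\lambda(x)},\quad x>0.
\end{equation}
In both cases, $\cH$ is right-continuous at $0$.

\begin{lemma}\label{lem:mixture}
The scale function of every escalating rule belongs to $\cS$.
\end{lemma}

For the rate functions of \cite{MR}, this follows from the Volterra equation used there. The general case is proved in Appendix~\ref{app:mixture}. Our first main result is the following.

\begin{theorem}\label{thm:envelope}
Assume \textup{(D)}. For every escalating rule $\omega$ and every $b>0$, there exist $\phi,a\in[0,\infty]$ such that
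\begin{equation}\label{eq:envelope}
\frac{Z_\phi(x)}{Z_\phi(b)}\leq\frac{\cH^\omega(x)}{\cH^\omega(b)}\leq\frac{w_a(x)}{w_a(b)},\quad x>0.
\end{equation}
In particular, the three functions have the same derivative at $b$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:envelope}}

We say that a function $D$ \emph{has signs $(-,+)$} on $(-\infty,x_0)$ if, for some $z_0\in[-\infty,x_0]$, we have $D\leq0$ on $(-\infty,z_0)$ and $D\geq0$ on $(z_0,x_0)$.

The proof of the next lemma restarts the harmonic equation at a critical point. Loeffen \& Palmowski \cite[Theorem~2]{LP} use a similar device, under (T), to prove that certain convolutions with $W$ are quasi-convex. We need a statement about ratios, and this is where (D) enters.

\begin{lemma}\label{lem:valley}
Assume \textup{(D)}. Let $f,h\in\cS$ with $f(0)=h(0)>0$, and suppose that:
\begin{itemize}
\item[(a)] for each $c\in(0,1]$, $f-ch$ has signs $(-,+)$ on $(-\infty,0)$;
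\item[(b)] $\int_0^1|f(-z)-h(-z)|\,\bnu(z)\diff z<\infty$;
\item[(c)] either $f\leq h$ on $(-\infty,0)$, or $\limsup_{x\downarrow0}(f(x)-h(x))/W(x)\leq0$.
\end{itemize}
Then every critical point of $R=f/h$ in $(0,\infty)$ minimises $R$ over $(0,\infty)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a representation.} Let $x_0\geq0$ and $D=f-R(x_0)h$, so that $D(x_0)=0$. Put
\[
J(y)=\int_{-\infty}^{x_0}D(z)\pi(y-z)\diff z,\quad y>x_0.
\]
We have $\int_0^1|D(x_0-z)|\bnu(z)\diff z<\infty$. This is (b) if $x_0=0$, and holds because $D$ is Lipschitz near $x_0$ otherwise. Hence $J$ is integrable on bounded subsets of $(x_0,\infty)$. Apply harmonicity at time $\tau_c^+\wedge\tau_{x_0}^-$, for arbitrary $c>x_0$, together with the compensation formula and (S4). Creeping contributes nothing because $D(x_0)=0$. We obtain
\begin{equation}\label{eq:rep}
D(x)=\alpha W(x-x_0)-\int_{x_0}^xW(x-y)J(y)\diff y,\quad x>x_0,
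\end{equation}
for a constant $\alpha$. Dividing by $W(x-x_0)$ shows that $\alpha=\lim_{x\downarrow x_0}D(x)/W(x-x_0)$.

\emph{Step 2: the sign of $J$.} Suppose that $D$ has signs $(-,+)$ on $(-\infty,x_0)$, with change point $z_0$. We claim that
\begin{equation}\label{eq:J}
J(y_1)\leq0\quad\Longrightarrow\quad J(y)\leq0\ \text{ for all }y\geq y_1.
\end{equation}
This is clear if $\nu=0$, so let $\pi>0$. If $z_0=-\infty$, then $J(y_1)\leq0$ forces $D=0$ almost everywhere below $x_0$. If $z_0$ is finite, then by (D) the ratio $\pi(y-z)/\pi(y-z_0)$ is non-decreasing in $y$ for $z<z_0$ and non-increasing for $z>z_0$. So $J(y)/\pi(y-z_0)$ is non-increasing, which proves \eqref{eq:J}. The same argument covers $y_1=x_0$ when $z_0<x_0$ and the integral $J(x_0)$ converges absolutely.

\emph{Step 3: if $\alpha\geq0$ and $J\leq0$, then $R$ is non-decreasing on $[x_0,\infty)$, and $R'(x)=0$ at some $x>x_0$ implies $R(x)=R(x_0)$.} Indeed, \eqref{eq:rep} reads
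\[
R(x)-R(x_0)=\int_{[x_0,\infty)}\frac{W(x-y)}{h(x)}\,\eta(\diff y),\qquad\eta=\alpha\delta_{x_0}-J(y)\diff y\geq0.
\]
By Lemma~\ref{lem:S} and \eqref{eq:ratio}, each integrand is non-decreasing in $x>0$. Its derivative is positive for $x>y$, except when $y=0$ and $h$ is proportional to $W$ on $(0,\infty)$, in which case the integrand is constant. If $R'(x)=0$, Fatou's lemma shows that $\eta$ has no mass on $[x_0,x)$ apart from this exception. So $R$ is constant on $(x_0,x]$, and it is right-continuous at $x_0$.

\emph{Step 4: conclusion.} First take $x_0=0$. If $\alpha\geq0$ and $J\leq0$, then Step~3 proves the lemma. By (c), this is the case whenever $\alpha>0$. There remain two cases: either $\alpha<0$, or $\alpha=0$ and $J$ is positive somewhere. In the latter, $J>0$ near $0$ by (a) and \eqref{eq:J}. In both cases, \eqref{eq:rep} gives $R<1=R(0)$ on a right neighbourhood of $0$.

Now let $R'(x_*)=0$, and let $x_0$ minimise $R$ over $[0,x_*]$. Then $x_0>0$, $R(x_0)<1$ and $R'(x_0)=0$. The function $D=f-R(x_0)h$ is non-negative on $[0,x_0]$. By (a), it has signs $(-,+)$ on $(-\infty,x_0)$, with $z_0\leq0$. Also $D(x_0)=D'(x_0)=0$, so $\alpha=0$ by (S2), and $D''(x_0)\geq0$ if $\sigma>0$. As $D'$ is locally Lipschitz, $J(x_0)$ converges absolutely, and
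\[
0=(\Gamma-q)D(x_0)=\tfrac12\sigma^2D''(x_0)+J(x_0).
\]
Thus $J(x_0)\leq0$, and $J\leq0$ by \eqref{eq:J}. By Step~3, $x_0$ is a global minimiser and $R(x_*)=R(x_0)$.
\end{proof}

We now prove the theorem. Let $m$ represent $\cH$ as in \eqref{eq:mixture}, and put $k=\cH'(b)/\cH(b)$. By \eqref{eq:ratio} and Lemma~\ref{lem:S}, there is a unique $a\in[0,\infty]$ with $w_a'(b)/w_a(b)=k$. If $a=0$, then $\cH$ is proportional to $W$ on $(0,\infty)$ and we take $\phi=\infty$. So let $a>0$. Then $g\not\equiv0$, and we normalise $\cH(0)=1$.

\emph{The lower bound.} By \eqref{eq:Z}, $Z_\phi'(b)/Z_\phi(b)$ is continuous in $\phi\in[0,\infty)$. It equals $\Phi_q$ at $\phi=0$ and tends to $W'(b)/W(b)>k$ as $\phi\to\infty$. Choose a finite $\phi$ for which it equals $k$, and let $\theta=\Phi(q+\phi)$. Then $b$ is a critical point of $\cH/Z_\phi$. It suffices to check the hypotheses of Lemma~\ref{lem:valley} for $f=\cH$ and $h=Z_\phi$. We have
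\[
\cH(-y)/Z_\phi(-y)=\exp\{-y(\lambda(y)-\theta)\},\quad y>0.
\]
If this is less than $c\leq1$, then $\lambda(y)>\theta$, and by Lemma~\ref{lem:ifra} it stays less than $c$ for all larger $y$. This is (a). Since $\lambda(0+)<\infty$, we have $\cH(-y)-Z_\phi(-y)=O(y)$ as $y\downarrow 0$, which gives (b).

For (c), if $\lambda(0+)\geq\theta$, then $\cH\leq Z_\phi$ on $(-\infty,0)$. Otherwise, we use the bound $\cH(x)\leq1+\lambda(0+)x+o(x)$ from \eqref{eq:zero}. If $\sigma=0$, it gives $\cH(x)-Z_\phi(x)\leq O(x)=o(W(x))$. If $\sigma>0$, then $Z_\phi(x)=1+\theta x+o(x)$, so $\cH<Z_\phi$ just to the right of $0$. Hence (c) holds.

\emph{The upper bound.} Let $0\leq s<a<t\leq\infty$ and $h=c_1w_s+c_2w_t$ with $c_1,c_2>0$. We claim that every critical point of $w_a/h$ in $(-s,\infty)$ is a minimiser over that interval. After a translation and a rescaling, we may assume that $s=0$ and $h(0)=w_a(0)$. On $(-\infty,0)$ we have $h=c_2w_t$, and $w_a/w_t$ is non-decreasing on $(-t,0)$ by \eqref{eq:ratio}. This gives (a) for $f=w_a$. In the BV case, $\int_0^1\bnu(z)\diff z<\infty$ and $W(0)>0$, which give (b) and the second option in (c). In the UBV case, $w_a-h=w_a-c_2w_t$ on $(-\infty,0]$. This function vanishes at $0$, is Lipschitz near $0$ and is non-positive, which gives (b) and the first option in (c). The claim follows from Lemma~\ref{lem:valley}.

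Fix $x>0$ and define, for $s\in[0,\infty]$,
\[
\rho(s)=w_s'(b)-kw_s(b),\qquad\chi(s)=w_s(x)-w_s(b)\,w_a(x)/w_a(b).
\]
Then $\rho>0$ on $[0,a)$, $\rho<0$ on $(a,\infty]$, $\rho(a)=\chi(a)=0$ and $\int\rho\,\diff m=0$. We must show that $\int\chi\,\diff m\leq0$. Let $M=\int_{[0,a)}\rho\,\diff m=\int_{(a,\infty]}|\rho|\,\diff m$. If $M=0$, then $m$ is concentrated at $a$ and we are done. Otherwise, for $s<a<t$, take $h=|\rho(t)|w_s+\rho(s)w_t$. Then $h'(b)=kh(b)$, so $w_a/h$ is minimal at $b$. This gives
\[
|\rho(t)|\chi(s)+\rho(s)\chi(t)\leq0.
\]
Integrating against $m(\diff s)m(\diff t)$ over $s<a<t$, we get $M\int\chi\,\diff m\leq0$. \qed

\section{Optimisation problem}\label{sec:opt}

\subsection{Barrier strategies}

Conditioning on $X$ shows that the performance of a strategy $L$ is $\e_x[\int_{[0,\infty)}Y_t\diff L_t]$, where $Y$ is computed along $U$. The barrier strategy at $b\geq0$ is $L_t=(\sup_{s\leq t}X_s-b)^+$.

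Let $b_\omega^*$ be the smallest minimiser of $\cH^{\omega\prime}$ on $[0,\infty)$, with $\cH^{\omega\prime}(0)=\cH^{\omega\prime}(0+)$. It exists by Lemmas~\ref{lem:S} and~\ref{lem:mixture}. In particular, $b^*_\infty$ is the classical optimal barrier. Every $w_a'$ is non-decreasing on $[b^*_\infty,\infty)$, so $b^*_\omega\leq b^*_\infty$.

\begin{proposition}\label{prop:barrier}
Assume \textup{(T)}, and let $\omega$ be an escalating rule with scale function $\cH$. The barrier strategy at $b$ has performance $\cH(x\wedge b)/\cH'(b)+(x-b)^+$. The barrier strategy at $b^*_\omega$ is optimal for every initial capital.
\end{proposition}

This extends the optimality theorems of \cite{LR,R19,MR} to escalating rules. The proof is in Appendix~\ref{app:verif}.

\begin{remark}\label{rem:unique}
Under \textup{(D)}, the minimiser is unique. Indeed, \textup{(S1)} then applies to the process in \textup{(S3)}, so $W'-\Phi_qW$ is positive and log-convex. Hence $\cH'-\Phi_q\cH$ is log-convex or zero. If $\cH'$ were constant on an interval, this function would be affine and strictly decreasing there, which is impossible.
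\end{remark}

\subsection{Two rules with a prescribed barrier}

Let $0<b\leq b^*_\infty$. The floor at $b-b^*_\infty$, which we denote by $\fl_b$, has optimal barrier $b$. So does one flat rule.

\begin{lemma}\label{lem:phi}
For $0<b<b_\infty^*$, the equation
\[
\theta\int_0^\infty\ee^{-\theta y}W'(b+y)\diff y=W'(b)
\]
has a unique root $\theta_b>\Phi_q$. Set $\phi_b=\psi(\theta_b)-q$, and $\phi_b=\infty$ if $b=b_\infty^*$. Then $\phi_b$ is the only flat rule with optimal barrier $b$. For finite $\phi$, we have $Z_\phi''(b)>0$ if and only if $\phi<\phi_b$.
\end{lemma}

\begin{proof}
Clearly $Z_0''>0$. Let $0<\phi<\infty$ and $\theta=\Phi(q+\phi)$. The right derivative $W''$ of $W'$ is negative on $(0,b^*_\infty)$, non-negative afterwards, and ultimately positive. By \eqref{eq:Z},
\[
Z_\phi''(x)=\theta Z_\phi'(x)-\phi W'(x)=\phi\,\ee^{\theta x}\int_x^\infty\ee^{-\theta y}W''(y)\diff y,\quad x>0.
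\]
The last integral is strictly increasing in $x$ on $(0,b^*_\infty]$ and positive on $[b^*_\infty,\infty)$. So $b^*_\phi=b$ if and only if $Z_\phi''(b)=0$, which is the stated equation. This also settles the case $b=b^*_\infty$. For $b<b^*_\infty$, the sign of $Z''_\phi(b)$ is that of $\int_b^\infty\ee^{-\theta(y-b^*_\infty)}W''(y)\diff y$. As a function of $\theta\in(\Phi_q,\infty)$, this integral is continuous and decreases strictly from $+\infty$ to $-\infty$.
\end{proof}

\subsection{Solution of the design problem}

For a fixed $b>0$ and any escalating rule $\omega$, apply the barrier strategy at $b$ and define
\[
V_\omega=\e_b\left[\int_0^\zeta\ee^{-qt}\diff L_t\right]=\frac{\cH^\omega(b)}{\cH^{\omega\prime}(b)},\qquad\mu_\omega(B)=\e_b\left[\int_0^\zeta\ee^{-qt}\ind_{\{U_t\in B\}}\diff t\right].
\]
The measure $\mu_\omega$ is the same for every initial capital $x\geq b$. Its total mass, $(1-\e_b[\ee^{-q\zeta}])/q$, is the expected discounted lifetime, a safety criterion used for instance in \cite{TA}.

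\begin{theorem}\label{thm:main}
Assume \textup{(D)}. Let $\omega$ be an escalating rule with $b=b^*_\omega>0$. Then:
\begin{enumerate}
\item $v_{\fl_b}(x)\leq v_\omega(x)\leq v_{\phi_b}(x)$ for all $x\geq b$;
\item as measures, $\mu_{\fl_b}\leq\mu_\omega$ on $\reals$ and $\mu_\omega\leq\mu_{\phi_b}$ on $[0,\infty)$;
\item if $\omega$ is level-dependent, then $\mu_\omega\leq\mu_{\phi_b}$ on all of $\reals$, and $\mu_\omega(\reals)<\mu_{\phi_b}(\reals)$ unless $\omega\equiv\phi_b$.
\end{enumerate}
\end{theorem}

Barrier optimality needs only (T). The comparison of values needs (D).

\begin{theorem}\label{thm:converse}
Fix $\sigma\geq0$ and a L\'evy measure that satisfies \textup{(T)} but not \textup{(D)}. Then there exist $\gamma$, $q>0$ and $b\in(0,b^*_\infty)$ such that $v_{\fl_b}(x)>v_{\phi_b}(x)$ for all $x\geq b$.
\end{theorem}

\begin{remark}
If $b^*_\omega=0$, then the flat rule $0$ has the same barrier and is trivially at least as good. If $X$ is a Brownian motion with drift and $b=b^*_\omega>0$, then $(\Gamma-q)\cH(b)=0=\cH''(b)$ gives $V_\omega=\gamma/q$ for every rule; compare \cite{AGS}. The differences in value are therefore due to the jumps, whereas the gain in lifetime in part \textup{(3)} is strict even without them.
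\end{remark}

\begin{remark}
We do not prove part \textup{(3)} for path-dependent rules. We also make no claim about initial capitals below $b$, undiscounted lifetimes, or criteria that charge a cost for deficits.
\end{remark}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:converse}}\label{sec:proofs}

In the first three subsections, (D) holds, $b=b^*_\omega>0$, and the barrier is $b$ for every rule considered. We write $\mu(f)$ for $\int f\diff\mu$.

\subsection{Comparison of values}

By Proposition~\ref{prop:barrier}, part (1) of Theorem~\ref{thm:main} amounts to $V_{\fl_b}\leq V_\omega\leq V_{\phi_b}$. Take $\phi$ and $a$ from Theorem~\ref{thm:envelope}. The three functions in \eqref{eq:envelope} have a common tangent line at $b$, so
\[
V_\omega=V_\phi=w_a(b)/w_a'(b).
\]

Since $\cH$ is concave on $(0,b]$, the function $Z_\phi$ lies below its tangent to the left of $b$. Thus $\phi=\infty$ or $Z_\phi''(b)\leq0$. By Lemma~\ref{lem:phi}, $\phi\geq\phi_b$. Raising a flat rate lowers $Y$ on every path, so $V_\omega=V_\phi\leq V_{\phi_b}$.

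Since $\cH$ is convex on $[b,\infty)$, the function $w_a$ lies above its tangent to the right of $b$. As $W$ is strictly concave on $(0,b^*_\infty)$, this forces $a+b\geq b^*_\infty$. By \eqref{eq:ratio}, $V_\omega\geq W(b^*_\infty)/W'(b^*_\infty)=V_{\fl_b}$.

\subsection{Occupation measures}

Let $f\geq0$ be smooth with compact support, and set $K(x)=\int W(x-y)f(y)\diff y$. Then $K$ is smooth, non-negative and non-decreasing, and it vanishes to the left of the support of $f$. Taking Laplace transforms shows that $(\Gamma-q)K=f$. Under $\p_b$, the process $L$ is continuous and increases only when $U=b$. It\^o's formula and optional stopping at $\zeta$ give, for every rule,
\begin{equation}\label{eq:occupation}
\mu_\omega(f)=K'(b)V_\omega-K(b)+\e_b[\ee^{-q\zeta}K(U_\zeta)].
\end{equation}
The local martingale involved is uniformly integrable, because $K$ is bounded on $(-\infty,b]$ and $\e_b[\int_0^\infty\ee^{-qt}\diff L_t]=1/\Phi_q$.

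The last term in \eqref{eq:occupation} is non-negative. By right-continuity, $U_\zeta\leq0$, so this term vanishes if $f$ is supported in $(0,\infty)$. For the floor at $-a$, it vanishes if $f$ is supported in $(-a,\infty)$, and no time is spent below $-a$. Finally, $U$ spends no time at any fixed level below $b$. Part (2) now follows from $V_{\fl_b}\leq V_\omega\leq V_{\phi_b}$.

For later use, apply \eqref{eq:occupation} to the floor at any $y_1<0$. Its occupation density on $(y_1,b)$ is
\[
\frac{W(b-y_1)}{W'(b-y_1)}W'(b-y)-W(b-y),
\]
which is positive by \eqref{eq:ratio}. Together with (S4), this gives:
\begin{itemize}
\item[(P)] for any interval $(y_1,y_2)\subset(-\infty,0)$, with positive probability $U$ spends positive time in it and then pays dividends, all before passing below $y_1$.
\end{itemize}

\subsection{Level-dependent rules}

Write $\phi=\phi_b$, and let $\omega\not\equiv\phi$ be level-dependent. If we had $\omega\leq\phi$ everywhere, then $\omega<\phi$ on some $[y_1,0)$, and (P) would give $V_\omega>V_\phi$, contrary to part (1). Hence $\phi<\infty$, and
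\[
y_0=\sup\{y<0\colon\omega(y)>\phi\}\in(-\infty,0].
\]

Let $f\geq0$ be bounded and measurable, and set $u(y)=\e_y[\int_0^\infty Y^\phi_tf(U_t)\diff t]$, where the superscript indicates the rule. Let $\theta=\Phi(q+\phi)$. For $y<y'\leq0$, the Markov property at the passage time of $y'$ gives
\[
v_\phi(y)=\ee^{-\theta(y'-y)}v_\phi(y'),\qquad u(y)\geq\ee^{-\theta(y'-y)}u(y'),
\]
with strict inequality if $f\equiv1$. So $u/v_\phi$ is non-increasing on $(-\infty,0]$, and strictly decreasing if $f\equiv1$.

Put $c=u(y_0)/v_\phi(y_0)\geq0$. For $M>\phi$, let $\omega_M=\omega\wedge M$ and $\Delta_M=(\omega_M-\phi)\ind_{(-\infty,0)}$. On the negative half-line, both $\Delta_M$ and $u-cv_\phi$ are non-negative below $y_0$ and non-positive above it. Therefore $h_M=\Delta_M\,(u-cv_\phi)$ is non-negative and non-decreasing in $M$.

Differentiating $Y^{\omega_M}/Y^\phi$ gives
\[
Y^\phi_t-Y^{\omega_M}_t=\int_0^tY_s^{\omega_M}\Delta_M(U_s)\frac{Y_t^\phi}{Y_s^\phi}\diff s.
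\]
Integrate this against $f(U_t)\diff t$ and against $\diff L_t$. By the Markov property at time $s$,
\[
\mu_\phi(f)-\mu_{\omega_M}(f)=\mu_{\omega_M}(\Delta_Mu),\qquad V_\phi-V_{\omega_M}=\mu_{\omega_M}(\Delta_Mv_\phi).
\]
Since $\mu_{\omega_M}\geq\mu_\omega$, it follows that, for $M\geq\phi+1$,
\[
\mu_\phi(f)-\mu_{\omega_M}(f)-c(V_\phi-V_{\omega_M})=\mu_{\omega_M}(h_M)\geq\mu_\omega(h_{\phi+1}).
\]
Let $M\to\infty$. By dominated convergence and part (1),
\begin{equation}\label{eq:gap}
\mu_\phi(f)-\mu_\omega(f)\geq c(V_\phi-V_\omega)+\mu_\omega(h_{\phi+1})\geq0.
\end{equation}

Now take $f\equiv1$. If $\omega<\phi$ on some $[y_1,0)$, then $h_{\phi+1}>0$ on $(y_1,0)$. This interval has positive $\mu_\omega$-measure by (P), so the difference in \eqref{eq:gap} is positive. Otherwise $\omega\geq\phi$ everywhere, and $\omega>\phi$ on $(-\infty,y_0)$. Then $Y^\omega\leq Y^\phi$, and the inequality is strict once $U$ has spent positive time below $y_0$. By (P), we again have $\mu_\omega(\reals)<\mu_\phi(\reals)$. This completes the proof of Theorem~\ref{thm:main}. \qed

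\subsection{Necessity of a log-convex density}

We prove the contrapositive of Theorem~\ref{thm:converse}. Fix $\sigma$ and $\nu\neq0$ satisfying (T), and suppose that
\begin{equation}\label{eq:hyp}
V_{\fl_b}\leq V_{\phi_b}\quad\text{for all $\gamma$, $q$ and $b\in(0,b^*_\infty)$}.
\end{equation}
Let $\pi$ be minus the right derivative of $\bnu$. By (T), $\pi/\bnu$ is positive and non-increasing. Hence, for $y<y'$,
\begin{equation}\label{eq:slope}
\pi(y)-\pi(y')\geq\frac{\pi(y')}{\bnu(y')}\left(\bnu(y)-\bnu(y')\right)\geq\frac{\pi(y')^2}{\bnu(y')}(y'-y).
\end{equation}
In particular, $\bnu$ is strictly convex. So is $Q_\theta(x)=\e[\bnu(x+\mathbf e_1/\theta)]$ for each $\theta\in(0,\infty]$, where $Q_\infty=\bnu$.

\emph{Step 1: a large-drift limit.} Fix $\kappa>0$ and $\theta\in(0,\infty]$. Set $q=\sqrt{\kappa\gamma}$ and let $\gamma\to\infty$. Let $h_\gamma=\gamma W$ if $\theta=\infty$. Otherwise let $h_\gamma=Z_\phi$ with $\phi=\psi(\theta)-q$, which is positive for large $\gamma$.

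The Laplace--Stieltjes transform of $\gamma W$ at $s>0$ is $\gamma s/(\psi(s)-q)$, which tends to $1$. So $\gamma W\to1$ locally uniformly on $(0,\infty)$. By \eqref{eq:Z}, the same holds for $h_\gamma$ in all cases. On $(-\infty,0)$ we have $h_\gamma(x)=\ee^{\theta x}$, read as $0$ if $\theta=\infty$. Thus $h_\gamma$ converges almost everywhere, and boundedly on each half-line $(-\infty,c]$, to $h=1\wedge\ee^{\theta x}$.

The operator $\Gamma_0=\Gamma-\gamma\frac{\diff}{\diff x}$ does not depend on $\gamma$. Its adjoint maps a test function to an integrable function supported on such a half-line. By Lemma~\ref{lem:S}, as distributions on $(0,\infty)$,
\begin{equation}\label{eq:dist}
\gamma h_\gamma'-qh_\gamma=-\Gamma_0h_\gamma\longrightarrow-\Gamma_0h=Q_\theta.
\end{equation}
Recall that convex functions that converge as distributions on an open interval converge locally uniformly. Multiplying \eqref{eq:dist} by $q/\gamma$ shows that the convex functions $qh_\gamma'$ tend to $\kappa$. Hence $q(h_\gamma(x)-h_\gamma(1))\to\kappa(x-1)$ locally uniformly. Using \eqref{eq:dist} and convexity once more, we get the first of the following locally uniform limits, and then the second:
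\[
\gamma h_\gamma'(x)-qh_\gamma(1)\to Q_\theta(x)+\kappa(x-1),\qquad\gamma\frac{h_\gamma'(x)}{h_\gamma(x)}-q\to Q_\theta(x).
\]

Suppose that $Q_\theta(x)+\kappa x$ has a minimiser $x_\theta>0$. It is unique by strict convexity. The optimal barriers for $h_\gamma$ then tend to $x_\theta$, and the values $V$ at these barriers satisfy $\gamma/V-q\to Q_\theta(x_\theta)$. Since $V_{\fl_b}=W(b^*_\infty)/W'(b^*_\infty)$ for every $b$, assumption \eqref{eq:hyp} yields $Q_\theta(x_\theta)\leq\bnu(x_\infty)$ whenever both minimisers exist. Choosing $\kappa=\e[\pi(x+\mathbf e_1/\theta)]$, we conclude that, for all $x,z,\theta\in(0,\infty)$,
\begin{equation}\label{eq:jensen}
\pi(z)\leq\e[\pi(x+\mathbf e_1/\theta)]\leq\pi(z-)\quad\Longrightarrow\quad\e[\bnu(x+\mathbf e_1/\theta)]\leq\bnu(z).
\end{equation}

\emph{Step 2: $\pi$ is continuous.} Suppose that $\pi(z)<\pi(z-)$, and take $x=z-1/\theta$. As $\theta\to\infty$, the first expectation in \eqref{eq:jensen} tends to $(1-\ee^{-1})\pi(z-)+\ee^{-1}\pi(z)$. So the premise holds for large $\theta$. The conclusion fails by Jensen's inequality, since $\bnu$ is strictly convex and $\e[x+\mathbf e_1/\theta]=z$.

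\emph{Step 3: $\pi$ is log-convex.} The function $N=\bnu\circ\pi^{-1}$ is now continuous and strictly increasing on $(0,\pi(0+))$. By \eqref{eq:jensen},
\[
\e[N(S)]\leq N(\e[S])\quad\text{for every }S=\pi(x+\mathbf e_1/\theta).
\]
Suppose that $N$ is not concave, so that it dips below one of its chords. Subtract this chord and a small multiple of $s^2$. The result has an interior minimiser $\kappa$. Thus, for some $\ell\in\reals$ and $\varepsilon>0$,
\[
N(s)\geq N(\kappa)+\ell(s-\kappa)+\varepsilon(s-\kappa)^2
\]
on a neighbourhood $I$ of $\kappa$.

Let $z=\pi^{-1}(\kappa)$. For large $\theta$, the intermediate value theorem gives $x<z$ with $\e[S]=\kappa$, and $x\to z$ as $\theta\to\infty$. The variables $S$ and $N(S)$ are then uniformly bounded, and $\p(S\notin I)=O(\ee^{-\delta\theta})$ for some $\delta>0$. By \eqref{eq:slope}, the variance of $S$ is at least $c\theta^{-2}$ for some $c>0$. Therefore
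\[
\e[N(S)]-N(\kappa)\geq\varepsilon c\theta^{-2}-O(\ee^{-\delta\theta})>0
\]
for large $\theta$, which is a contradiction.

So $P=N^{-1}$ is convex, and $\pi=P(\bnu)$ is locally Lipschitz. The right derivative of $\log\pi$ at $x$ is $-P'_-(\bnu(x))$, which is non-decreasing in $x$. Hence (D) holds. \qed

\section{Sensitivity with respect to the bankruptcy rule}\label{sec:gain}

We finish by showing that the two extremes in Theorem~\ref{thm:main} can be far apart. The process $X$ and the buffer are fixed, and the shareholders become patient.

\begin{proposition}\label{prop:gain}
Assume \textup{(D)}, $d:=\psi'(0+)>0$, and $\int_1^\infty\ee^{\varepsilon z}\nu(\diff z)=\infty$ for all $\varepsilon>0$. Fix $b>0$. Then $b<b^*_\infty$ for small $q$. As $q\downarrow0$, we have $\phi_b\sim q^2/(d^2W_0'(b))$ and, under the optimal barrier strategy,
\[
\e_b[\ee^{-q\zeta}]=O(q)\ \text{ for the rule }\phi_b,\qquad q^{-1}\e_b[\ee^{-q\zeta}]\to\infty\ \text{ for the rule }\fl_b.
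\]
\end{proposition}

\begin{proof}
As $q\downarrow0$, we have $\Phi_q\sim q/d$ and $W\to W_0$ locally uniformly. The derivatives are convex, so they also converge locally uniformly on $(0,\infty)$. The function $W_0'$ is positive, convex and integrable, hence strictly decreasing. Thus $b^*_\infty\to\infty$.

By \eqref{eq:Z}, $Z_\phi''=\theta^2Z_\phi-\phi(\theta W+W')$. For $\phi=Cq^2$, this gives $q^{-2}Z''_\phi(b)\to d^{-2}-CW_0'(b)$. Lemma~\ref{lem:phi} now gives the asymptotics of $\phi_b$. Under the flat rule $\zeta\geq\mathbf e_1/\phi_b$, so $\e_b[\ee^{-q\zeta}]\leq\phi_b/q=O(q)$.

For the floor, set $u=W'-\Phi_qW$. Identity \eqref{eq:occupation} also holds for $K(x)=\ee^{\Phi_q(x-b)}$ and $f=0$, with the same proof. Hence
\[
\e_b[\ee^{-q\zeta}]\geq1-\Phi_qV_{\fl_b}=u(b^*_\infty)/W'(b^*_\infty).
\]
The left derivative of $u$ at $b^*_\infty$ is at most $-\Phi_qW'(b^*_\infty)$, and $u$ is log-convex by Remark~\ref{rem:unique}. So, for $1<z<b^*_\infty$,
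\[
\frac{\Phi_qW'(b^*_\infty)}{u(b^*_\infty)}\leq-\frac{u'(b^*_\infty-)}{u(b^*_\infty)}\leq\frac{\log(u(1)/u(z))}{z-1}.
\]
Consequently, for every $z>1$,
\[
\liminf_{q\downarrow0}q^{-1}\e_b[\ee^{-q\zeta}]\geq\frac{z-1}{d\log(W_0'(1)/W_0'(z))}.
\]
If the right-hand side were bounded in $z$, then $W_0'$ would decay exponentially. So would the classical ruin probability $d\int_x^\infty W_0'(y)\diff y$, which is at least $\p_0(X_1<-x)$. Then $-X_1$ would have an exponential moment, contrary to the assumption on $\nu$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:mixture}}\label{app:mixture}

Only \eqref{eq:mixture} remains to be proved. It is a Riesz decomposition. For $\varepsilon\in(0,1)$, let $\cH_\varepsilon(x)=\int\cH(x+s)j_\varepsilon(s)\diff s$, where $j_\varepsilon$ is a smooth probability density supported in $(0,\varepsilon)$. The function $\cH_\varepsilon$ and its derivatives are bounded on each half-line $(-\infty,c]$. By translation invariance, $\cH_\varepsilon$ is harmonic above $0$ and satisfies the outer inequality in \eqref{eq:sub}. So $f_\varepsilon=(\Gamma-q)\cH_\varepsilon$ is non-negative and vanishes on $(0,\infty)$.

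For $c>x\vee0$, Dynkin's formula and (S4) give
\[
0\leq\cH_\varepsilon(x)=\ee^{\Phi_q(x-c)}\cH_\varepsilon(c)-\int_{-\infty}^0\left(\ee^{\Phi_q(x-c)}W(c-y)-W(x-y)\right)f_\varepsilon(y)\diff y.
\]
Divide by $\ee^{\Phi_q(x-c)}$ and let $x\to-\infty$. Fatou's lemma yields $\int W(c-y)f_\varepsilon(y)\diff y\leq\cH_\varepsilon(c)$. We may therefore split the integral, and obtain
\[
\cH_\varepsilon(x)=C_\varepsilon\ee^{\Phi_qx}+\int_{-\infty}^0W(x-y)f_\varepsilon(y)\diff y,
\]
where $C_\varepsilon\geq0$ is necessarily independent of $c$.

Thus $\cH_\varepsilon=\int w_a\,m_\varepsilon(\diff a)$ for a measure $m_\varepsilon$ on $[0,\infty]$. Since $w_a(1)\geq W(1)$, its mass is at most $\cH(2)/W(1)$. Let $m$ be a weak limit point as $\varepsilon\downarrow0$. Then $\cH(x+)=\int w_a(x)m(\diff a)$ for $x>0$. The right-hand side is continuous and $\cH$ is monotone, so \eqref{eq:mixture} follows. \qed

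\section{Proof of Proposition~\ref{prop:barrier}}\label{app:verif}

\emph{Performance of a barrier.} Let $x=b>0$. The dividends reach $\ell$ at time $\tau^+_{b+\ell}$, and then $U=b$. By (A2), $p(\ell)=\e_b[Y_{\tau^+_{b+\ell}}]$ satisfies $p(\ell+\ell')=p(\ell)p(\ell')$. Up to that time we have $X-\ell\leq U\leq X$, so (A1) gives
\[
\cH(b-\ell)/\cH(b)\leq p(\ell)\leq\cH(b)/\cH(b+\ell).
\]
Hence $p(\ell)=\exp\{-\ell\,\cH'(b)/\cH(b)\}$, and the performance is $\int_0^\infty p(\ell)\diff\ell=\cH(b)/\cH'(b)$. The case $x=b=0$ follows by letting $b\downarrow0$, using (A1) and dominated convergence. For $x<b$ we multiply by $G(x,b)$, and for $x>b$ we add the initial payment.

\emph{An inequality for the uncontrolled process.} Let $b=b^*_\omega$, and let $v$ be the performance of this barrier. Then
\begin{equation}\label{eq:gradient}
v(y)-v(y')\geq y-y',\quad y\geq y'\geq0.
\end{equation}
The function $r=\cH/\cH'(b)-v$ vanishes on $(-\infty,b]$ and has a locally Lipschitz derivative on $\reals$.

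For $x>b$ we use the comparison of \cite{L08}. The function $D=v-\cH/\cH'(x)$ is non-negative and non-decreasing on $(-\infty,x]$. Also $D'(x)=0$, and $D''(x)\leq0$ if $\sigma>0$. Hence $(\Gamma-q)r(x)=-(\Gamma-q)D(x)\geq0$. For $x<b$, clearly $(\Gamma-q)r(x)=0$. By mollification and Dynkin's formula, $\ee^{-qt}r(X_t)$ stopped at $\tau_c^+$ is a bounded submartingale. This remains true when $\mathbf e_1$ is added to the initial $\sigma$-algebra.

Without dividends we have $X_\zeta\leq0$, so $r(X_\zeta)=0$. For an $\{\mathcal F_t\}$-stopping time $T\leq\tau_c^+$, optional stopping at $T\wedge\zeta$ therefore gives
\[
r(x)\leq\e_x[\ee^{-qT}r(X_T);T\leq\zeta]=\e_x[Y_Tr(X_T)].
\]
Now let $T$ be any stopping time with $X_T\geq0$ on $\{T<\infty\}$. Apply the last inequality and the equality case of \eqref{eq:sub} to $T\wedge\tau_c^+$. Letting $c\to\infty$, Fatou's lemma gives
\begin{equation}\label{eq:super}
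\e_x[Y_Tv(X_T)]\leq v(x).
\end{equation}

\emph{Verification.} Consider first a strategy with finitely many lump payments, each leaving a non-negative surplus. By (A2), the cumulative intensity starts afresh after each payment. Using \eqref{eq:super} conditionally between payments and \eqref{eq:gradient} at each payment, we see that the performance is at most $v(x)$.

Let $L$ be any admissible strategy and $T_\ell=\inf\{t\colon L_t\geq\ell\}$. Then $\int_{[0,\infty)} Y_t\diff L_t=\int_0^\infty Y_{T_\ell}\diff\ell$. By admissibility and the same change of variable, for almost every $\ell$ we have $U_{T_\ell}\geq0$ almost surely on $\{T_\ell<\infty\}$. For almost every $\varepsilon>0$, this holds for all $\ell=\varepsilon,2\varepsilon,\dots$.

The strategy that pays $\varepsilon$ at each of $T_\varepsilon,\dots,T_{n\varepsilon}$ has surplus at least $U$. So it is of the type just considered, and by (A1) its discount factor is at least $Y$. Letting $n\to\infty$, and using that $Y$ is non-increasing, we get
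\[
\e_x\left[\int_{[0,\infty)}Y_t\diff L_t\right]\leq\varepsilon+\varepsilon\sum_{k\geq1}\e_x[Y_{T_{k\varepsilon}}]\leq\varepsilon+v(x).
\]
Letting $\varepsilon\downarrow0$ shows that $v_\omega=v$. \qed

\end{document}
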